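# How many chains does multi-start SGD need? Sharp bounds on the mixture weights under Gaussian gradient noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonnerjee, Han and Wu (2025) describe the endpoints of stochastic gradient descent (SGD) by a Gaussian mixture, and propose to find the global minimum among its components. We determine how small the weight of that component can be. We consider smooth objectives in fixed dimension, additive non-degenerate Gaussian noise, step sizes $\eta n^{-\alpha}$ with $\alpha\in(1/2,1)$, and any constant momentum.

For every noise covariance that is not a multiple of the identity, we construct a double well whose global minimum is strongly convex within radius $\gamma$, with a small modulus independent of $\gamma$, yet has weight at most $\exp(-c\gamma^{-2(1-\alpha)/\alpha})$. This holds even for a chain started at the minimizer. Similarly, ending at an $\varepsilon$-optimal value can require $\exp(c\varepsilon^{-(1-\alpha)/(2\alpha-1)})$ chains. Both exponents are optimal. The critical points of the example lie in the unit ball if $\alpha\ge 2/3$, and in a ball of polynomial radius otherwise.

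In contrast, for vanilla SGD with isotropic Gaussian noise, started within unit distance of the global minimizer, the two success probabilities are at least $\gamma^{d+o(1)}$ and $\varepsilon^{d/2+o(1)}$.

**Keywords:** Stochastic gradient descent (SGD); non-convex optimization; multi-start methods; lower bounds

## 1. Introduction

Many estimation problems ask for a global minimizer of a population loss,

$$x^\star\in\operatorname*{arg\,min}_{x\in\mathbb R^d}F(x),\qquad F(x)=\mathbb E[f(x,\xi)]. \tag{1.1}$$

Given i.i.d. samples $\xi_1,\xi_2,\ldots$, the standard method is

$$v_n=\beta v_{n-1}+\eta_n\nabla f(x_{n-1},\xi_n),\qquad x_n=x_{n-1}-v_n,\qquad v_0=0. \tag{1.2}$$

This is vanilla SGD when $\beta=0$, and momentum SGD (m-SGD) when $0<\beta<1$.

For non-convex $F$ the limit of $x_n$ is random. Bonnerjee et al. (2025) study the conditional limit theorem

$$\eta_n^{-1/2}(x_n-a)\mid\{x_n\to a\}\xrightarrow{w}N(0,\Sigma(a)) \tag{1.3}$$

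at each local minimum $a$. They use it to motivate the following approach to (1.1).

**Algorithm 1** Multi-start SGD (Bonnerjee et al., 2025)

1. Draw $B$ independent starting points uniformly from a compact set $V$ containing the critical points.
2. Run (1.2) for $T$ steps from each of them.
3. Fit a Gaussian mixture to the endpoints, and select the cluster mean of least empirical risk.

The limit (1.3) gives the shape of each mixture component. The cost of Algorithm 1 depends on the weights $\mathbb P(x_n\to a)$, since a component of weight $p$ appears only after about $1/p$ chains.

Without noise these weights are easy to bound. If $F$ is strongly convex within distance $\gamma$ of $a$, gradient flow attracts that whole ball, so the weight is at least of order $\gamma^d/\operatorname{vol}(V)$. We ask whether the theory behind Algorithm 1 can be strengthened to give such a guarantee for SGD.

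### 1.1. Our contribution

We work with $L$-smooth objectives, additive noise $N(0,S)$ with $S\succ0$, and steps $\eta_n=\eta n^{-\alpha}$ with $\alpha\in(1/2,1)$. Put

$$\kappa=\frac{2(1-\alpha)}{\alpha}\in(0,2),\qquad \nu=\frac{1-\alpha}{2\alpha-1}=\frac{\kappa}{2-\kappa}.$$

- First, no polynomial guarantee is possible unless $S$ is a multiple of the identity. For every other $S$ and every $\beta$, we construct an objective with two local minima whose global minimum has weight at most $\exp(-c\gamma^{-\kappa})$. Its local convexity modulus is a small constant independent of $\gamma$. Under gradient flow, the same minimum attracts a half-space.

- Second, the example is the worst possible up to the constant in the exponent. From any start within unit distance of the global minimizer, its weight is at least $\exp(-C\gamma^{-\kappa})$, and the probability of ending at an $\varepsilon$-optimal value is at least $\exp(-C\varepsilon^{-\nu})$. The example matches both bounds.

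- Third, for vanilla SGD with $S=\sigma^2I$, these two bounds improve to $\gamma^{d+o(1)}$ and $\varepsilon^{d/2+o(1)}$. Non-global minima can still have stretched-exponentially small weight.

Thus, in this model and on the search balls specified in Corollary 9, polynomially many vanilla SGD chains suffice for global optimization exactly when the noise is isotropic.

### 1.2. Some related work

Conditional central limit theorems for stochastic approximation appear already in Pelletier (1998). Mertikopoulos et al. (2020) show that SGD started near a regular minimum stays there with high probability if the steps are small enough. Fehrman et al. (2020) combine a local analysis with independent restarts. In these local guarantees the tuning depends on the well. We fix the schedule and find the price paid at narrow wells. Kleinberg et al. (2018) give an earlier account of why SGD leaves sharp minima.

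The closest quantitative results concern constant steps. Azizian et al. (2024, 2025) use large deviations to describe the long-run law and the hitting time of the global minimum, for a fixed objective and small steps. Their energy levels depend on the noise and need not follow $F$. Ozgul et al. (2026) show that decaying steps can be exponentially faster than fixed ones. Yang et al. (2026) study how anisotropic noise and freezing select between two valleys. To our knowledge, the worst-case weights under decaying steps have not been determined before.

Several of our ideas are borrowed. Transport against a load in a periodic potential is the ratchet effect (Reimann, 2002). Currents driven by anisotropic noise appear in Filliger and Reimann (2007), and for SGD in Chaudhari and Soatto (2018). We compute such a current with the correctors of periodic homogenization (Bensoussan et al., 1978). The isotropic analysis uses the reversed-protocol identity of Crooks (1998), the forward-backward decomposition of Lyons and Zheng (1988), and a Girsanov bound on discretization as in Dalalyan (2017).

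### 1.3. Organization of the paper

Section 2 contains the example and the matching bounds. Section 3 treats isotropic noise and derives the number of chains. Section 4 concludes. The supporting results are proved in Appendices A–C.

### 1.4. Notation

We write $|\cdot|$ for the Euclidean norm, $F^\star=\min F$, $t_n=\sum_{k=1}^n\eta_k$ and $\eta_0=\eta$. Relative entropy is denoted by $\mathrm{KL}$. Positive constants $c,C$ may change between lines. They depend only on $d,\alpha,\eta,\beta,S,L$, and on $\mu$ when it is part of a hypothesis. The symbols $\asymp$, $\Theta$, $O$ and $o$ carry the same uniformity. In particular, they are uniform in $F$.

## 2. Worst-case weights for SGD and m-SGD

We use two assumptions.

**Assumption 2.1 (Smoothness)** *$F\in C^2(\mathbb R^d)$, and $\nabla F$ is $L$-Lipschitz.*

**Assumption 2.2 (Noise and steps)** *$f(x,\xi)=F(x)+\xi^\top x$ with $\xi\sim N(0,S)$ and $S\succ0$. Moreover, $\beta\in[0,1)$ and $\eta_n=\eta n^{-\alpha}$, with $\eta>0$ and $\alpha\in(1/2,1)$.*

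We call $a$ a *$(\mu,\gamma)$-minimum* if

$$\nabla F(x)^\top(x-a)\ge\mu|x-a|^2\qquad\text{whenever }|x-a|<\gamma .$$

This is the local convexity condition of Bonnerjee et al. (2025). The objectives in the next theorem satisfy all of their Assumptions 2.1–2.4.

**Theorem 1** *Grant Assumption 2.2 and fix $L>0$. There are $\mu,c,C,\gamma_0>0$ such that the following holds for every $\gamma\in(0,\gamma_0]$. In each case below there is a coercive $F\in C^\infty$ satisfying Assumption 2.1, with exactly three critical points. They are non-degenerate and have norm at most $\gamma^{1-\kappa}$. Exactly two are local minima, both are $(\mu,\gamma)$-minima, and one is the origin. The stated bound holds whenever $|x_0|\le\exp(c\gamma^{-\kappa})$.*

*(a) If $S$ is not a multiple of the identity, then $F$ can be chosen so that $0$ is its unique global minimizer and*

$$\mathbb P\big(F(x_n)\le F^\star+c\gamma^{2-\kappa}\text{ for some }n\ge C\gamma^{-2/\alpha}\big)\le\exp(-c\gamma^{-\kappa}). \tag{2.1}$$

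*(b) For arbitrary $S\succ0$, $F$ can be chosen so that $0$ is a non-global minimizer and $\mathbb P(x_n\to0)\le\exp(-c\gamma^{-\kappa})$.*

The next result shows that the exponents are optimal.

**Theorem 2** *Grant Assumptions 2.1 and 2.2. Let $|x_0-a|\le1$ and $\gamma,\varepsilon\in(0,1]$.*

*(a) If $a$ is a $(\mu,\gamma)$-minimum, then $\mathbb P(x_n\to a)\ge\exp(-C\gamma^{-\kappa})$.*

*(b) If $a$ is a global minimizer, then $\mathbb P(\limsup_nF(x_n)\le F^\star+\varepsilon)\ge\exp(-C\varepsilon^{-\nu})$.*

**Remark 3** *A union bound extends (2.1) to $B$ chains with any dependence, including chains that share their samples. It covers every run length $T\ge C\gamma^{-2/\alpha}$. Up to a constant, this is the range in which the cluster width $\eta_T^{1/2}$ in (1.3) is smaller than the well. The theorem does not restrict methods that search through the early iterates.*

Both proofs use the usual change of variables

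$$y_n=x_n-\frac{\beta}{1-\beta}v_n,\qquad\tau_n=\frac{\eta_n}{1-\beta},\qquad y_n=y_{n-1}-\tau_n\big(\nabla F(x_{n-1})+\xi_n\big). \tag{2.2}$$

### 2.1. Proof of Theorem 1

A well of radius $\gamma$ starts to hold the iterates when $\eta_n\asymp\gamma^2$, at which point $t_n\asymp\gamma^{-\kappa}$. We want to drive the iterates away from the well during this period. There are two obstacles.

- Every direction leads uphill from a global minimum, so the transport must come from the noise.
- The transport is guaranteed only for a limited range of step sizes, and the iterates must not return afterwards.

We handle the second obstacle by placing another well at the top of the slope. The first is resolved by the following proposition, proved in Appendix A. Write $\mathcal D=\frac12\sum_{i,j}S_{ij}\partial_i\partial_j$ and $z=(u,z')\in\mathbb R\times\mathbb R^{d-1}$.

**Proposition 4** *Suppose $S\succ0$ is not a multiple of the identity. In suitable orthonormal coordinates, there are trigonometric polynomials $U,K$ of the first two coordinates, and constants $s>0$ and $M\ge1$, such that everywhere*

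$$|\partial_1U|\le M|\partial_2U|,\qquad |K|,\,|\nabla K|\le\tfrac14,\qquad(\mathcal D-\nabla U\cdot\nabla)(u+K)\ge4s. \tag{2.3}$$

The last inequality says that diffusion in the periodic potential $U$ has positive speed in the direction $u$. The first will rule out unwanted critical points. We now prove part (a).

**Step 1: the objective.** Let $N$ be a large integer. Choose a smooth $G$ with $G(0)=0$ and

$$G'(u)=\begin{cases}su/2,&u\le1,\\ s,&2\le u\le5N-2,\\ -s,&5N+2\le u\le8N-2,\\ s(u-8N)/2,&u\ge8N-1.\end{cases}$$

Interpolate so that the only zeros of $G'$ are simple ones at $0$, $5N$ and $8N$.

For a large constant $R$, choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[R,5N-R]$ and vanishes outside $[2,5N-2]$. We require $|\chi'|\le1$ and $|\chi'|\sup|U|\le s/4$. The transition pieces of $G'$ and $\chi$ are translates of functions that do not depend on $N$.

With $\delta=s/(4M)$, define

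$$\Psi(z)=G(u)+\chi(u)U(z)+\delta\big(\sqrt{1+|z'|^2}-1\big),\qquad F(x)=\ell\gamma^2\Psi(x/\gamma).$$

The Hessian of $\Psi$ is bounded uniformly in $N$. Fix $\ell>0$ small enough that $F$ is $L$-smooth.

Suppose $2\le u\le5N-2$ and $\partial_2\Psi=0$. Then $\chi|\partial_2U|\le\delta$, so (2.3) gives

$$\partial_1\Psi\ge s-s/4-M\delta=s/2 .$$

Hence this slab contains no critical point. Outside it $\Psi$ is separable, so the critical points are $(0,0)$, $(5N,0)$ and $(8N,0)$. The middle one is a non-degenerate saddle. The other two give $(\mu,\gamma)$-minima of $F$ with $\mu=\ell\delta/2$.

Since $G(8N)=2sN+O(1)$, for large $N$ we have

$$\Psi(z)\ge sN\qquad\text{whenever }u\ge5N. \tag{2.4}$$

As $\Psi$ is coercive, the origin is its unique global minimizer, and $F^\star=0$. Under gradient flow, $u$ decreases just to the left of $5N$. The origin therefore attracts the whole half-space $\{u<5N\}$.

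**Step 2: a function with positive drift.** Put $\mathcal L_\theta=\theta\mathcal D-\nabla\Psi\cdot\nabla$ and $g(z)=u+\chi(u)K(z)$. Then $|g-u|\le1/4$ and $1/2\le|\nabla g|\le3/2$. Moreover:

- If $u\le-1$, then $\mathcal L_1g=s|u|/2$.
- If $R\le u\le5N-R$, then $\mathcal L_1g\ge4s-\frac32(s+\delta)\ge s$, by (2.3).
- If $5N+2\le u\le7N$, then $\mathcal L_1g=s$.

The remaining values $u\le7N$ lie in $I=[-1,R]\cup[5N-R,5N+2]$. This set has bounded length, and $|\mathcal L_1g|\le C$ when $u\in I$.

Let $\psi:\mathbb R\to[0,1]$ be smooth, with derivative bounded uniformly in $N$. Take it equal to $1$ within distance $1$ of $I$, and zero beyond distance $2$. Define $H=\phi\circ g$, where

$$\phi(0)=0,\qquad\phi'(r)=\exp\Big(\Lambda\int_{-\infty}^r\psi\Big).$$

Then

$$\mathcal L_1H=\phi'(g)\Big(\mathcal L_1g+\frac\Lambda2\,\psi(g)\,\nabla g^\top S\nabla g\Big).$$

Choose the constant $\Lambda$ so that the bracket is at least $1$ when $u\in I$. We have $1\le\phi'\le C$ and $|H(z)|\le C(1+|u|)$, and the derivatives of $H$ of orders one to three are bounded.

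On $\{u\le7N\}$ we also have $|\nabla\Psi|\le C(1+\max(-u,0))$. Since $\mathcal DH$ is bounded, there are $c_1>0$ and $\theta_0\in(0,1)$ such that

$$\mathcal L_\theta H\ge2c_1(1+|\nabla\Psi|)\qquad\text{for }u\le7N,\ \theta\in[\theta_0,1]. \tag{2.5}$$

No constant introduced so far depends on $N$ or $\gamma$.

**Step 3: rescaling the iterates.** Put $z_n=(u_n,z_n')=y_n/\gamma$, $h_n=\ell\tau_n$ and $\theta_n=\tau_n/(\ell\gamma^2)$ for $n\ge1$. By (2.2),

$$z_n=z_{n-1}-h_n\big(\nabla\Psi(z_{n-1})+e_n\big)-\sqrt{h_n\theta_n}\,\xi_n. \tag{2.6}$$

Here $e_n=\nabla\Psi(x_{n-1}/\gamma)-\nabla\Psi(z_{n-1})$ is known at time $n-1$, and $|e_n|\le C|v_{n-1}|/\gamma$.

Let $n_1$ be the first index $n\ge1$ with $\theta_n\le1$, and let $n_2$ be the last with $\theta_n\ge\theta_0$. As $\gamma\to0$,

$$n_1\asymp n_2\asymp\gamma^{-2/\alpha},\qquad \Delta:=\sum_{n_1<n\le n_2}h_n\asymp\gamma^{-\kappa},\qquad\sum_{n>n_1}h_n\theta_n\asymp\gamma^{-\kappa}. \tag{2.7}$$

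Set $N=\lfloor c_*\gamma^{-\kappa}\rfloor$, where $c_*\in(0,1/8]$ is chosen below. The critical points of $F$ then have norm at most $8N\gamma\le\gamma^{1-\kappa}$. The following estimate is proved in Appendix B.

**Lemma 5** *There are $c,C_0>0$, independent of $c_*$, with the following property. Fix $c_*$, let $\gamma$ be small, and let $|x_0|\le\exp(c\gamma^{-\kappa})$. On an event $\Omega$ of probability at least $1-\exp(-\gamma^{-\kappa})$,*

$$\sup_{n\ge n_1}|u_n|\le C_0N,\qquad\sup_{n\ge n_1}|v_n|\le o(\gamma),$$

*where the $o(\gamma)$ term is deterministic.*

On $\Omega$, therefore, the quantities $|e_n|$, $|z_n-z_{n-1}|$ and $h_n|\nabla\Psi(z_{n-1})|$ are $o(1)$, uniformly over $n>n_1$. For the last one, note that $h_nN\le C\gamma^{2-\kappa}$.

**Step 4: the iterates climb.** Let $D_n$ be the conditional mean of $H(z_n)-H(z_{n-1})$ given the past. Expand $H$ to second order in (2.6). On $\Omega$, for $n_1<n\le n_2$, this gives

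$$\big|D_n-h_n\mathcal L_{\theta_n}H(z_{n-1})\big|\le C\big(h_n|e_n|+h_n^2|\nabla\Psi(z_{n-1})+e_n|^2+h_n^{3/2}\big).$$

The right side is $o(h_n)(1+|\nabla\Psi(z_{n-1})|)$. By (2.5), $D_n\ge c_1h_n$ on $\Omega\cap\{u_{n-1}\le7N\}$.

Consider the martingale sum

$$\mathcal M=H(z_{n_2})-H(z_{n_1})-\sum_{n_1<n\le n_2}D_n .$$

Given the past, $H(z_n)$ is a $C\sqrt{h_n}$-Lipschitz function of $\xi_n$. Gaussian concentration, applied one step at a time, gives $\mathbb Ee^{\lambda\mathcal M}\le e^{C\lambda^2\Delta}$ for all real $\lambda$.

Suppose $\Omega$ holds and $u_n\le7N$ for all $n\in[n_1,n_2]$. Then $\mathcal M\le CN-c_1\Delta$, with $C$ independent of $c_*$. Fix $c_*$ so small that this is at most $-c_1\Delta/2$. Chernoff's bound gives

$$\mathbb P\big(\Omega,\ u_n\le7N\text{ for all }n\in[n_1,n_2]\big)\le\exp(-c\gamma^{-\kappa}). \tag{2.8}$$

**Step 5: the iterates do not return.** Work on $\Omega$. Suppose $u_n>7N$ at some time $n\ge n_1$, and let $m$ be the first later time with $u_m\le6N$, if there is one. Let $l<m$ be the last time with $u_l>7N$.

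The increments are at most $1$, so $u_k\in(6N,7N+1]$ for $l\le k<m$. In that range $\partial_1\Psi=-s$, so the drift of the first coordinate in (2.6) is nonnegative. Hence

$$\sum_{l<k\le m}\sqrt{h_k\theta_k}\,\xi_{k,1}\ge N,$$

where $\xi_{k,1}$ is the first coordinate of $\xi_k$. Some partial sum of this series, started at $n_1+1$, then has modulus at least $N/2$. By (2.7) and the Gaussian maximal inequality, this has probability at most

$$2\exp(-cN^2\gamma^{\kappa})\le\exp(-c\gamma^{-\kappa}). \tag{2.9}$$

Combine Lemma 5, (2.8) and (2.9). With probability at least $1-\exp(-c\gamma^{-\kappa})$, the event $\Omega$ holds and $u_n>6N$ for all $n\ge n_2$. For these $n$ the first coordinate of $x_n/\gamma$ exceeds $5N$. By (2.4), $F(x_n)\ge\ell s\gamma^2N\asymp\gamma^{2-\kappa}$. This proves (a).

For (b), take $U=K=0$ and $s=\delta=1$. Keep the two outer pieces of $G'$, place its middle zero at $2$, and let $G'=-1$ on $[3,8N-2]$. The origin is now a non-global $(\ell/2,\gamma)$-minimum. Step 2 holds with $g=u$ and $I=[-1,3]$. Lemma 5, (2.8) and (2.9) are unchanged, and they keep the iterates away from the origin after time $n_2$. ∎

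### 2.2. Proof of Theorem 2

We steer the chain toward $a$ and bound the cost in relative entropy. Applying the data-processing inequality to the indicator of an event $E$ with $\mathbb Q(E)>0$ gives

$$\mathbb P(E)\ge\exp\Big(-\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(E)}\Big). \tag{2.10}$$

Let $\mathbb Q$ be the law of (1.2) with $\nabla F$ replaced by a field $b_n$ at step $n$. Under both laws, $x_n$ is conditionally Gaussian with covariance $\eta_n^2S$. The chain rule gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\frac12\sum_{n\ge1}\mathbb E_{\mathbb Q}\big|S^{-1/2}(b_n-\nabla F)(x_{n-1})\big|^2 . \tag{2.11}$$

We also need the following lemma, proved in Appendix B.

**Lemma 6** *Let $b$ be measurable, with $x^\top b(x)\ge\mu|x|^2$ and $|b(x)|\le L|x|$ for all $x$. Run (1.2) with $b$ in place of $\nabla F$, and put $\omega_n=(y_n,v_n)$.*

*(a) The noiseless update $\Phi_n$ of $\omega$ satisfies $|\Phi_n(\omega)|\le C|\omega|$ for all $n$, and $|\Phi_n(\omega)|\le(1-c\eta_n)|\omega|$ for $n\ge C$.*

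*(b) Let $p\ge1$ be an integer. If the chain starts at time $m$ with $\mathbb E|\omega_m|^{2p}\le C_p\eta_m^p$, then $\mathbb E|\omega_n|^{2p}\le C_p'\eta_n^p$ for all $n\ge m$, with $C_p'$ independent of $m$.*

Translate so that $a=0$.

For part (a) of the theorem, use $b(x)=\nabla F(x)$ when $|x|<\gamma$, and $b(x)=\mu x$ otherwise. Lemma 6 gives $\sum_n\mathbb E_{\mathbb Q}|x_n|^4<\infty$, so $\mathbb Q(x_n\to0)=1$. Also,

$$|b(x)-\nabla F(x)|^2\le4L^2\min\{|x|^2,\ |x|^4/\gamma^2\}.$$

Splitting the sum in (2.11) at $n=\gamma^{-2/\alpha}$, we get

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le C\sum_{n\ge0}\min\{\eta_n,\eta_n^2/\gamma^2\}\le C\gamma^{-\kappa}.$$

Now (2.10) proves (a).

For part (b), assume $F^\star=0$. Use $b_n(x)=Lx$ for $n\le m$, and $b_n=\nabla F$ afterwards. Lemma 6 and (2.11) give $\mathrm{KL}(\mathbb Q\|\mathbb P)\le Cm^{1-\alpha}$.

Put $W_n=F(y_n)+|v_n|^2$, so that $\mathbb E_{\mathbb Q}W_m\le C\eta_m$. For $n>m$, write $g_n=\nabla F(x_{n-1})$. By (2.2) and smoothness, the conditional mean of $W_n-W_{n-1}$ is at most

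$$-\tau_n|g_n|^2-(1-\beta^2)|v_{n-1}|^2+C\eta_n|g_n||v_{n-1}|+C\eta_n^2(|g_n|^2+1).$$

For large $m$ this is at most $C\eta_n^2$. Thus $W_n+C\sum_{k>n}\eta_k^2$, for $n\ge m$, is a nonnegative supermartingale with mean at most $Cm^{1-2\alpha}$.

Since $|\nabla F|^2\le2LF$, we have $F(x_n)\le2F(y_n)+L|x_n-y_n|^2\le CW_n$. The maximal inequality gives

$$\mathbb Q\Big(\sup_{n\ge m}F(x_n)>\varepsilon\Big)\le Cm^{1-2\alpha}/\varepsilon .$$

This is at most $1/2$ for a suitable $m\asymp\varepsilon^{-1/(2\alpha-1)}$. Then $m^{1-\alpha}\asymp\varepsilon^{-\nu}$, and (2.10) proves (b). ∎

## 3. Analysis of vanilla SGD with isotropic noise

Theorem 1(a) applies to any fixed amount of anisotropy, however small. For vanilla SGD, the excluded case behaves differently.

**Theorem 7** *Grant Assumptions 2.1 and 2.2 with $\beta=0$ and $S=\sigma^2I$. Let $a$ be a global minimizer and $|x_0-a|\le1$.*

*(a) If $a$ is a $(\mu,\gamma)$-minimum, then $\mathbb P(x_n\to a)\ge\gamma^{d+o(1)}$ as $\gamma\to0$.*

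*(b) As $\varepsilon\to0$, $\mathbb P(\limsup_nF(x_n)\le F^\star+\varepsilon)\ge\varepsilon^{d/2+o(1)}$.*

**Remark 8** *The exponent in (a) is optimal for $\mu\le L/3$. Indeed, $F(x)=\frac L2\gamma^2\sum_{i=1}^d\sin^2(x^{(i)}/\gamma)$, where $x^{(i)}$ denotes a coordinate, has at least $c\gamma^{-d}$ global minimizers in the unit ball. Each is an $(L/3,\gamma)$-minimum. Their weights from $x_0=0$ sum to at most one, so one of them has weight at most $C\gamma^d$.*

We can now count chains. Let $V=\{|x|\le D\}$. Consider the objectives that satisfy Assumption 2.1, attain their minimum, and have all critical points in $V$. Run independent chains, started uniformly in $V$. For a given goal, let $B^\star$ be the least number of chains such that, for every such objective and target, some chain meets the goal with probability at least $1/2$.

**Corollary 9** *Grant Assumption 2.2 and fix a sufficiently small $\mu>0$. Take $D=\max\{1,\gamma^{1-\kappa}\}$ in the first two rows below, and $D=\max\{1,\varepsilon^{(1-\nu)/2}\}$ in the third. In particular, $D=1$ when $\alpha\ge2/3$. As $\gamma,\varepsilon\to0$, the number $B^\star$ is as follows.*

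| Goal | $S$ not scalar, any $\beta$ | $S=\sigma^2I$, $\beta=0$ |
|---|---|---|
| Converge to a given $(\mu,\gamma)$-minimum | $\exp(\Theta(\gamma^{-\kappa}))$ | $\exp(\Theta(\gamma^{-\kappa}))$ |
| Converge to a given global $(\mu,\gamma)$-minimum | $\exp(\Theta(\gamma^{-\kappa}))$ | at most $D^d\gamma^{-d-o(1)}$ |
| $\limsup_nF(x_n)\le F^\star+\varepsilon$ | $\exp(\Theta(\varepsilon^{-\nu}))$ | at most $D^d\varepsilon^{-d/2-o(1)}$ |

**Proof** If $p$ is the infimum of the success probability of one chain, then $1/(2p)\le B^\star\le\lceil1/p\rceil$. A chain starts within unit distance of any given point of $V$ with probability at least $cD^{-d}$. The upper bounds on $B^\star$ thus follow from Theorems 2 and 7. The lower bounds follow from Theorem 1, taking $c\gamma^{2-\kappa}=2\varepsilon$ for the last row. ∎

If $S$ is known, adding independent $N(0,\lambda_{\max}(S)I-S)$ noise to each gradient moves vanilla SGD into the last column. Extra noise then reduces the worst-case number of chains for global optimization from stretched-exponential to polynomial.

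### 3.1. Key results for Theorem 7

Assume $a=0$ and $F^\star=0$, and put $\vartheta_n=\sigma^2\eta_n/2$. The iterates are the values at the times $t_n$ of the process

$$dX_t=-\nabla F(X_{t_{n-1}})\,dt+\sqrt{2\vartheta_n}\,dW_t,\qquad t\in[t_{n-1},t_n],$$

where $W$ is a Brownian motion. Let $\mathbb P$ denote its law, and write $x_n=X_{t_n}$ under any law on paths. We compare it with the diffusion

$$dX_t=-\nabla F(X_t)\,dt+\sqrt{2\vartheta_n}\,dW_t,\qquad t\in[t_{n-1},t_n]. \tag{3.1}$$

In Section 2.2 we held the chain near $a$ until time $m$, at an entropy cost of order $m^{1-\alpha}$. Isotropy allows a cheaper route: start near $a$ at time $m$, and run (3.1) with the schedule reversed. The next two results are proved in Appendix C, under the assumptions of Theorem 7.

**Proposition 10** *For each $m\ge2$ there is a law $\mathbb Q$ on paths over $[t_1,t_m]$ under which $x_m\sim N(0,\eta_mI)$ and*

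$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\big(d/2+o(1)\big)\log(1/\eta_m)\qquad\text{as }m\to\infty .$$

The second result rules out the sustained climb that occurs in Theorem 1(a).

**Lemma 11** *Start (3.1) at time $t_m$, $m\ge2$, from $N(0,\eta_mI)$. Then $F(x_n)$ converges almost surely, and $\mathbb E\lim_nF(x_n)\le C\eta_m\log m$. The law of this diffusion on $[t_m,\infty)$ has relative entropy at most $C$ with respect to the SGD interpolation with the same initial law.*

**Proof of Theorem 7** Fix $\rho>0$.

For (a), let $m$ be the first index with $\eta_m\le\gamma^{2+\rho}$. Extend $\mathbb Q$ beyond time $m$ by SGD, which adds no relative entropy. Couple this continuation with the chain driven by the field $b$ from the proof of Theorem 2(a). The two agree as long as they stay in $\{|x|<\gamma\}$.

By Lemma 6, the auxiliary chain converges to $0$ almost surely. Its probability of ever being outside that ball is at most

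$$C_p\sum_{n\ge m}\eta_n^p\gamma^{-2p}\le C_p\,m\,\gamma^{\rho p}.$$

This tends to zero for a large fixed $p$. Hence $\mathbb Q(x_n\to0)\to1$. Proposition 10 and (2.10) give $\mathbb P(x_n\to0)\ge\gamma^{d(1+\rho/2)+o(1)}$.

For (b), let $m$ be the first index with $\eta_m\le\varepsilon^{1+\rho}$, and extend $\mathbb Q$ by the diffusion (3.1). By Lemma 11, this adds at most $C$ to the relative entropy, and

$$\mathbb Q\big(\lim_nF(x_n)>\varepsilon\big)\le C\varepsilon^\rho\log(1/\varepsilon)\to0 .$$

So (2.10) gives the lower bound $\varepsilon^{d(1+\rho)/2+o(1)}$. Since $\rho$ was arbitrary, both claims follow. ∎

## 4. Conclusion

Conditional Gaussian limits do not by themselves give a polynomial bound on the number of chains in Algorithm 1. For additive Gaussian noise and constant momentum, the worst-case weight of a well of radius $\gamma$ and small fixed modulus is $\exp(-\Theta(\gamma^{-\kappa}))$. Under vanilla SGD, the global minimum is exempt exactly when the noise is isotropic.

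Three questions remain open here: the sharp exponents on a ball of fixed radius when $\alpha<2/3$, the analogue of Theorem 7 for $\beta>0$, and the case of momentum tending to one.

## Appendix A. Proof of Proposition 4

Take two eigenvectors of $S$ with different eigenvalues, and rotate them by $45^\circ$ in their plane. This gives orthonormal coordinates with $S_{12}\ne0$. Only the first two coordinates $(u,w)$ matter below, so we identify $S$ with its leading $2\times2$ block. Let $\langle\cdot\rangle$ denote the mean over $[0,2\pi]^2$.

For an integer $M\ge1$, define

$$U_0=10\cos w+A(w)\cos(Mu),\qquad A(w)=\sin^2w\,(1+\sin w)=\sum_{|j|\le3}A_je^{ijw}.$$

Since $|A|\le2|\sin w|$ and $|A'|\le5|\sin w|$, we have

$$|\partial_1U_0|\le2M|\sin w|,\qquad|\partial_2U_0|\ge5|\sin w| .$$

So every multiple of $U_0$ satisfies the first inequality in (2.3).

### A.1. The corrector

Write $U_0=\sum_p\hat U_pe^{ip\cdot z}$ and $b_p=2|p|^2/(p^\top Sp)$. The operator $\mathcal D$ is invertible on trigonometric polynomials of mean zero, and $\mathcal D^{-1}$ has Fourier multiplier $-b_p/|p|^2$. Put $K_1=\mathcal D^{-1}\partial_1U_0$. Then

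$$\nabla U_0\cdot\nabla K_1=i\sum_{p,q}\frac{p_1(p\cdot q)}{|p|^2}\,b_p\hat U_p\hat U_q\,e^{i(p+q)\cdot z}. \tag{A.1}$$

Its mean is $-i\sum_pp_1b_p|\hat U_p|^2$, which vanishes because the summand is odd in $p$. We may therefore define

$$K_2=\mathcal D^{-1}(\nabla U_0\cdot\nabla K_1),\qquad J=\langle\nabla U_0\cdot\nabla K_2\rangle,\qquad K_3=\mathcal D^{-1}(\nabla U_0\cdot\nabla K_2-J).$$

For $U=\lambda U_0$ and $K=\lambda K_1+\lambda^2K_2+\lambda^3K_3$, the lower-order terms cancel, leaving

$$(\mathcal D-\nabla U\cdot\nabla)(u+K)=-\lambda^3J-\lambda^4\,\nabla U_0\cdot\nabla K_3 .$$

If $J\ne0$, take $\lambda$ small and of sign opposite to $J$. Then (2.3) holds with $s=|\lambda^3J|/8$.

### A.2. The current is nonzero for large $M$

By (A.1) and Parseval's identity,

$$J=-i\sum_{p+q+r=0}\frac{p_1(p\cdot q)}{|p|^2}\,b_pb_r\,\hat U_p\hat U_q\hat U_r .$$

Put $e=(0,1)$. The frequencies of $U_0$ are $\pm e$, with coefficient $5$, and $(\pm M,j)$, with coefficient $A_j/2$. The triples summing to zero are the permutations of $\pm(e,P_j,Q_j)$, where

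$$P_j=(M,j),\qquad Q_j=(-M,-j-1).$$

Let $\Gamma_j$ be the sum of $p_1(p\cdot q)|p|^{-2}b_pb_r$ over the six permutations of $(e,P_j,Q_j)$. Negating a triple changes the sign of this weight and conjugates the product of coefficients. Hence

$$J=\frac52\sum_j\Gamma_j\operatorname{Im}(A_jA_{-j-1}).$$

Drop the index from $P_j,Q_j$. Using $P\cdot Q=-|P|^2-P\cdot e=-|Q|^2-Q\cdot e$, we find

$$\Gamma_j=Mb_e(b_Q-b_P)+Mb_P(b_Q-b_e)\frac{P\cdot e}{|P|^2}-Mb_Q(b_P-b_e)\frac{Q\cdot e}{|Q|^2}.$$

The last two terms are $O(1/M)$. The function $p\mapsto b_p$ is even and homogeneous of degree zero, so $b_P=b_{(1,j/M)}$ and $b_Q=b_{(1,(j+1)/M)}$. Thus, as $M\to\infty$,

$$\Gamma_j\to b_e\,\frac{d}{dt}b_{(1,t)}\Big|_{t=0}=-\frac{8S_{12}}{S_{11}^2S_{22}} .$$

Finally,

$$\sum_j\operatorname{Im}(A_jA_{-j-1})=\langle A(w)^2\sin w\rangle=2\langle\sin^6w\rangle=\frac58 .$$

Therefore $J\to-25S_{12}/(2S_{11}^2S_{22})\ne0$. Fixing a large $M$ completes the proof. ∎

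## Appendix B. Auxiliary results for Section 2

We use the following elementary fact. Let $p\ge0$, and suppose a nonnegative sequence satisfies

$$a_m\le C\eta_m^p,\qquad a_n\le(1-c\eta_n)a_{n-1}+C\eta_n^{p+1}\quad(n>m). \tag{B.1}$$

Then $a_n\le C'\eta_n^p$ for all $n\ge m$, with $C'$ independent of $m$. This follows by induction, because $\eta_{n-1}/\eta_n=1+o(\eta_n)$. Replacing the factor $1-c\eta_n$ by a constant for boundedly many initial indices changes only $C'$.

### B.1. Proof of Lemma 6

For $\omega=(y,v)$, put $x=y+\beta v/(1-\beta)$. Then

$$\Phi_n(\omega)=\big(y-\tau_nb(x),\ \beta v+\eta_nb(x)\big),$$

so $|\Phi_n(\omega)|\le C|\omega|$. Expanding the square gives

$$|\Phi_n(\omega)|^2\le|\omega|^2-2\mu\tau_n|x|^2-(1-\beta^2)|v|^2+C\eta_n|x||v|+C\eta_n^2|x|^2 .$$

For large $n$, Young's inequality bounds the right side by

$$|\omega|^2-\mu\tau_n|x|^2-\tfrac12(1-\beta^2)|v|^2 .$$

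Since $|\omega|^2\le C(|x|^2+|v|^2)$, part (a) follows.

Next, $\omega_n=\Phi_n(\omega_{n-1})+\eta_n\zeta_n$, where $\zeta_n=(-\xi_n/(1-\beta),\xi_n)$ is centered Gaussian and independent of the past. For large $n$ this gives

$$\mathbb E|\omega_n|^{2p}\le(1-c\eta_n)\mathbb E|\omega_{n-1}|^{2p}+C_p\eta_n^2\,\mathbb E|\omega_{n-1}|^{2p-2}+C_p\eta_n^{2p}.$$

Part (b) follows from (B.1) by induction on $p$. ∎

### B.2. Proof of Lemma 5

By construction, $\partial_1F(x)=\frac{\ell s}{2}x^{(1)}+r(x)$ with $\sup|r|\le C\gamma N$. The pair $\omega_n=(y_{n,1},v_{n,1})$ of first coordinates therefore obeys a linear recursion. Its inputs are the bounded term $\eta_nr(x_{n-1})$ and the Gaussian term $\eta_n\xi_{n,1}$.

The homogeneous part contracts by Lemma 6(a), applied to $b(x)=\ell sx/2$. Separating the initial condition and the two inputs, and using (B.1), we get

$$|\omega_n|\le Ce^{-ct_n}|x_0|+C\gamma N+|Z_n|,$$

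where $Z_n$ is centered Gaussian and $\mathbb E|Z_n|^2\le C\eta_n$.

Put $n_0=\lceil n_1/2\rceil$, so that $t_{n_0}\asymp\gamma^{-\kappa}$. If the constant in the hypothesis on $x_0$ is small enough, the first term is at most $\gamma$ for all $n\ge n_0$. Define

$$\Omega=\{|Z_n|\le\gamma N\text{ for all }n\ge n_0\}\cap\{|\xi_n|\le\max(n,n_1)^{1/4}\text{ for all }n\ge1\}.$$

Gaussian tail bounds give

$$\mathbb P(\Omega^c)\le C\sum_{n\ge n_0}e^{-cN^2(n/n_1)^\alpha}+C\sum_{n\ge1}e^{-c\max(n,n_1)^{1/2}}\le Cn_1\big(e^{-cN^2}+e^{-c\sqrt{n_1}}\big).$$

We have $N^2\asymp\gamma^{-2\kappa}$, $\sqrt{n_1}\asymp\gamma^{-1/\alpha}$ and $1/\alpha>\kappa$. Hence $\mathbb P(\Omega^c)\le\exp(-\gamma^{-\kappa})$ for small $\gamma$.

On $\Omega$ we have $|\omega_n|\le C_0\gamma N$ for $n\ge n_0$. This proves the bound on $u_n$. The other components of $\nabla F$ are bounded by $C\gamma$ everywhere. Consequently $|\nabla F(x_n)|\le C\gamma N$ for $n\ge n_0$, and $|v_{n_0}|\le C(\gamma N+n_1^{1/4})$.

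Unrolling the recursion for $v_n$ from time $n_0$, we obtain for $n\ge n_1$

$$|v_n|\le\beta^{n_1-n_0}|v_{n_0}|+C\eta_{n_0}\gamma N+Cn_1^{1/4-\alpha}.$$

The first term is smaller than any power of $\gamma$. The second is $O(\gamma^{3-\kappa})$, and the third is $O(\gamma^{2-1/(2\alpha)})$. Since $\alpha>1/2$, all three are $o(\gamma)$. ∎

## Appendix C. Proofs of the key results for Theorem 7

We use three standard facts.

- *Reversibility.* Run (3.1) over one interval, with the possibly infinite initial measure $e^{-F(x)/\vartheta_n}dx$. The resulting path measure is invariant under time reversal. Indeed, by Girsanov's theorem and Itô's formula, its density with respect to the driftless process started from Lebesgue measure is the symmetric expression
$$\exp\Big(-\frac{F(x_{n-1})+F(x_n)}{2\vartheta_n}+\int_{t_{n-1}}^{t_n}\Big(\frac{\operatorname{tr}\nabla^2F}{2}-\frac{|\nabla F|^2}{4\vartheta_n}\Big)(X_t)\,dt\Big).$$

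- *The entropy inequality.* For probability measures $\mathbb Q,\mathbb P'$ with finite relative entropy,
$$\mathbb E_{\mathbb Q}Y\le\mathrm{KL}(\mathbb Q\|\mathbb P')+\log\mathbb E_{\mathbb P'}e^Y. \tag{C.1}$$

- *Girsanov's formula.* Let $\widetilde{\mathbb P}$ be the law of (3.1), with the same initial law as $\mathbb P$. On a finite horizon the two laws are equivalent, and $\log(d\widetilde{\mathbb P}/d\mathbb P)=\mathcal N+\frac12[\mathcal N]$. Here $\mathcal N$ is the terminal value of a continuous $\widetilde{\mathbb P}$-local martingale, with quadratic variation
$$[\mathcal N]=\sum_n\frac1{2\vartheta_n}\int_{t_{n-1}}^{t_n}|\nabla F(X_t)-\nabla F(x_{n-1})|^2dt .$$

Start the diffusion from $x_m\sim N(0,\eta_mI)$, and run its schedule in either direction. Initially $\mathbb EF(x_m)\le C\eta_m$. By Itô's formula, $\mathbb EF$ increases by at most $dL\vartheta_n\eta_n\le C\eta_n^2$ during interval $n$. Since $|\nabla F|^2\le2LF$ and $\sum\eta_n^2<\infty$, we obtain

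$$\mathbb E|\nabla F(X_t)|^2\le C,\qquad\mathbb E|X_t-x_{n-1}|^2\le C\eta_n^2\ \text{ for }t\in[t_{n-1},t_n],\qquad\mathbb E[\mathcal N]\le C. \tag{C.2}$$

In (C.2) and below, $\mathbb E[\mathcal N]$ denotes the expected quadratic variation.

### C.1. Proof of Proposition 10

Draw $x_m$ from the density $q_m$ of $N(0,\eta_mI)$. Run the diffusion with drift $-\nabla F$ at temperatures $\vartheta_m,\ldots,\vartheta_2$, for durations $\eta_m,\ldots,\eta_2$. Reverse the resulting path, and call its law on $[t_1,t_m]$ $\mathbb Q$.

Under $\mathbb P$ and $\widetilde{\mathbb P}$, the point $x_1$ has the density $\pi$ of $N(x_0-\eta\nabla F(x_0),\sigma^2\eta^2I)$. Since $|x_0|\le1$, we have $-\log\pi(x)\le C(1+|x|^2)$.

By reversibility on each interval,

$$\log\frac{d\mathbb Q}{d\widetilde{\mathbb P}}=\log\frac{q_m(x_m)}{\pi(x_1)}+\sum_{n=2}^m\frac{F(x_n)-F(x_{n-1})}{\vartheta_n}.$$

Summation by parts turns the sum into

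$$\frac{F(x_m)}{\vartheta_m}-\frac{F(x_1)}{\vartheta_2}-\sum_{n=2}^{m-1}F(x_n)\Big(\frac1{\vartheta_{n+1}}-\frac1{\vartheta_n}\Big)\le\frac{F(x_m)}{\vartheta_m}.$$

The inequality uses $F\ge0$, that is, the global minimality of $a$. Put $\mathcal E=\mathrm{KL}(\mathbb Q\|\widetilde{\mathbb P})$. Taking expectations gives

$$\mathcal E\le\frac d2\log\frac1{\eta_m}+C+C\,\mathbb E_{\mathbb Q}|x_1|^2<\infty. \tag{C.3}$$

We next bound $\mathbb E_{\mathbb Q}|x_1|^2$. Fix $1\le j<m$, put $r_j=\sum_{n>j}\eta_n^2$, and define

$$Z^\pm=\pm(x_m-x_j)+\int_{t_j}^{t_m}\nabla F(X_t)\,dt .$$

Both $Z^+$ under $\widetilde{\mathbb P}$ and $Z^-$ under $\mathbb Q$ are centered Gaussian, with covariance at most $\sigma^2r_jI$. Applying (C.1) with $Y=|Z^+|^2/(4\sigma^2r_j)$ gives $\mathbb E_{\mathbb Q}|Z^+|^2\le Cr_j(1+\mathcal E)$. Since $2(x_m-x_j)=Z^+-Z^-$, the same bound holds for $\mathbb E_{\mathbb Q}|x_m-x_j|^2$.

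By (C.2), $\mathbb E_{\mathbb Q}|x_j-x_1|^2\le Ct_j^2$. Hence

$$\mathbb E_{\mathbb Q}|x_1|^2\le C(1+t_j^2)+Cr_j\mathcal E .$$

Substituting into (C.3), we get

$$(1-Cr_j)\,\mathcal E\le\frac d2\log\frac1{\eta_m}+C(1+t_j^2),$$

with $C$ independent of $j$ and $m$. Letting $m\to\infty$ and then $j\to\infty$ shows that $\mathcal E\le(d/2+o(1))\log(1/\eta_m)$.

It remains to pass from the diffusion to SGD. For $\lambda>0$, the variable $\exp(\lambda\mathcal N-\lambda^2[\mathcal N]/2)$ has $\widetilde{\mathbb P}$-mean at most one. By (C.1) and (C.2), the $\mathbb Q$-mean of $\mathcal N$ is at most $\mathcal E/\lambda+C\lambda$. Take $\lambda=\sqrt{1+\mathcal E}$. Girsanov's formula then gives

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathcal E+\mathbb E_{\mathbb Q}\big(\mathcal N+\tfrac12[\mathcal N]\big)\le\mathcal E+C\sqrt{1+\mathcal E},$$

which proves the proposition. ∎

### C.2. Proof of Lemma 11

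By Girsanov's formula, the relative entropy is half the expected quadratic variation of $\mathcal N$. This is at most $C$ by (C.2). By Itô's formula, $F(x_n)+C\sum_{k>n}\eta_k^2$ is a nonnegative supermartingale, so $F(x_n)$ converges almost surely.

Let $q_n$ be the density of $x_n$, and let $\mathcal H_n=-\int q_n\log q_n$. By (C.2), $\mathbb E|x_n|^2\le Cn^2$. Gaussians maximize entropy for a given second moment, so $\mathcal H_n\le C\log n$. Since $\mathcal H_m=\frac d2\log(2\pi e\eta_m)$, we have

$$\mathcal H_n-\mathcal H_m\le C\log n\qquad\text{for }n\ge m. \tag{C.4}$$

Let $p_n(x,y)$ be the transition density of (3.1) on interval $n$. Reversibility gives $p_n(x,y)/p_n(y,x)=e^{(F(x)-F(y))/\vartheta_n}$. The relative entropy of $q_{n-1}(x)p_n(x,y)$ with respect to $q_n(y)p_n(y,x)$ is nonnegative. This shows inductively that each $\mathcal H_n$ is finite, and that

$$\mathbb EF(x_n)-\mathbb EF(x_{n-1})\le\vartheta_n(\mathcal H_n-\mathcal H_{n-1}).$$

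Summing by parts, we obtain

$$\mathbb EF(x_n)\le\mathbb EF(x_m)+\vartheta_n(\mathcal H_n-\mathcal H_m)+\sum_{k=m+1}^{n-1}(\vartheta_k-\vartheta_{k+1})(\mathcal H_k-\mathcal H_m).$$

By (C.4) and $0\le\vartheta_k-\vartheta_{k+1}\le Ck^{-1-\alpha}$, the right side is at most $C\eta_m\log m$. Fatou's lemma completes the proof. ∎
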